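\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand*{\Diid}{D^{\mathrm{iid}}}
\newcommand*{\Dexch}{D^{\mathrm{exch}}}
\newcommand*{\KP}{\mathit{KP}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\e}{\mathrm{e}}
\newcommand*{\AAA}{\mathcal{A}}
\newcommand*{\BBB}{\mathcal{B}}
\newcommand*{\SSS}{\mathcal{S}}
\newcommand*{\TTT}{\mathcal{T}}
\newcommand*{\XXX}{\mathcal{X}}
\DeclareMathOperator{\err}{err}

\title{On complexity-theoretic definitions of IID sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Kolmogorov's definition of a finite Bernoulli sequence captures exchangeability.
  Vovk corrected it, in the binary case, to a formula that expresses the IID deficiency
  to within an additive constant.
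  We prove that over large alphabets there is no such correction.
  Take any computable list of conditional prefix complexities of functions of a sequence,
  the length of the list depending only on the length $n$ of the sequence.
  Over every sufficiently large alphabet there are two exchangeable sequences
  on which all these complexities agree to within a constant independent of $n$,
  although the first is IID and the second has the largest IID deficiency
  possible for an exchangeable sequence, $\log(n^n/n!)+O(1)$.
  For an alphabet of $m$ letters, the best accuracy of a Lipschitz formula
  in $2^{o(\min(m,n))}$ such complexities is of order $\min(m,n)$.
  Earlier work is discussed, and all proofs are given, in the appendix.
\end{abstract}

This note asks whether typical realizations of finitely many IID trials
can be singled out by a formula in Kolmogorov complexities.
For two possible outcomes this is done in \cite{Vovk:1986},
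by adding one requirement to Kolmogorov's definition \cite{Kolmogorov:1968}.
We show that the answer is different when the set of outcomes is unrestricted.
Kolmogorov's definition may then be wrong by about $n\log\e$ bits,
and no formula of the kind described below whose size is independent of the alphabet
improves on it by more than a constant.

\paragraph{1.}
We consider sequences $x\in[m]^n$, where $[m]=\{1,\ldots,m\}$ and $m,n\ge2$.
Logarithms $\log$ are binary.
The numbers $m$ and $n$ are given to all algorithms
and are implicitly included in the condition of the prefix complexity $\KP(u\mid v)$.
We use two standard facts \cite{SUV:2017}.
\emph{Kraft's inequality} says that $\sum_u2^{-\KP(u\mid v)}\le1$ for each $v$.
The \emph{coding theorem} says that $\KP(u\mid v)\le-\log\mu(u\mid v)+O(1)$
for every lower semicomputable $\mu\ge0$ with $\sum_u\mu(u\mid v)\le1$ for each $v$.

An \emph{IID test} is a lower semicomputable function $T:[m]^n\to[0,\infty)$
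whose mean is at most $1$ under $P^n$ for every probability measure $P$ on $[m]$.
There is a largest IID test, to within a factor independent of $x$, $m$, and $n$.
Its logarithm $\Diid(x)$ is the \emph{IID deficiency} of $x$.
To within $O(1)$, it is the infimum over $P$ of the randomness deficiency of $x$ with respect to $P^n$
\cite{Levin:1973,BGHRS:2011};
for $m=2$ it is the Bernoulliness deficiency of \cite{Vovk:1986}.

Using all exchangeable measures in place of the measures $P^n$ gives, to within $O(1)$,
the \emph{exchangeability deficiency}
\[
  \Dexch(x)=\log\frac{n!}{k_1!\cdots k_m!}-\KP(x\mid k_1,\ldots,k_m),
\]
where $k_i$ is the number of occurrences of the letter $i$ in $x$.
This is the prefix version of Kolmogorov's definition.
Put
\[
  \Delta_n=\log\frac{n^n}{n!}=n\log\e-\frac12\log n+O(1).
\]
It is known (see \cite{Vovk:2025b}, Proposition~5) that
\begin{equation}\label{eq:gap}
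  \Dexch(x)-O(1)\le\Diid(x)\le\Dexch(x)+\Delta_n+O(1).
\end{equation}

\paragraph{2.}
A \emph{formula with $r$ terms} is a function
\[
  \Phi(x)=F\bigl(x;\KP(u_1(x)\mid v_1(x)),\ldots,\KP(u_r(x)\mid v_r(x))\bigr),
\]
defined for all $m$ and $n$, such that:
\begin{itemize}
\item[(1)]
  The number $r\ge1$ is computable from $m$ and $n$,
  and the finite objects $u_i(x)$ and $v_i(x)$ are total computable functions of $m$, $n$, $i$, and $x$.
\item[(2)]
  The function $F:[m]^n\times\mathbb{Z}^r\to[0,n\log m]$ is total and computable.
\item[(3)]
  There is a constant $L$, independent of $m$ and $n$, for which
  \[
    \left|F(x;a)-F(x;a')\right|\le L\max_i\left|a_i-a'_i\right|.
  \]
\end{itemize}
Condition (3) says that a bounded change in the complexities
produces a bounded change in $\Phi$.
We impose it because complexity itself is defined only to within $O(1)$.
Nothing but computability is assumed about the direct dependence of $F$ on $x$.
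The restriction on the range of $F$ is harmless, since $-O(1)\le\Diid(x)\le n\log m$;
in examples we truncate $F$ without saying so.
The \emph{error} of $\Phi$, a function of $m$ and $n$, is
\[
  \err\Phi=\max_{x\in[m]^n}\left|\Phi(x)-\Diid(x)\right|.
\]
Constants in $O(\cdot)$ may depend on the formula, but not on $m$, $n$, or $x$.

The deficiency $\log|A(x)|-\KP(x\mid A(x))$ of $x$ in a finite set $A(x)$ computed from $x$
is a formula with one term.
So is the deficiency of $x$ with respect to a measure estimated from $x$.
The mutual information between two parts of $x$, given a statistic, is a formula with three terms.
Minima, maxima, and averages of any number of such expressions are again formulas;
they may range over all subsequences, all permutations, or all bootstrap resamples of $x$.

For $m=2$ there is a formula with one term and error $O(1)$
(\cite{Vovk:1986}, Theorem~3 of the arXiv version).
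For every $m$, the formula $\Dexch+\Delta_n/2$ has error at most $\Delta_n/2+O(1)$, by \eqref{eq:gap}.

\paragraph{3.}
Our main result says that complexities do not distinguish the two extreme cases of \eqref{eq:gap}.

\begin{theorem}\label{thm:main}
  Let $\Phi$ be a formula whose number of terms $r$ depends only on $n$.
  There is a constant $C$ with the following property.
  For every $n$, and every $m$ exceeding a threshold that depends on $n$ and $\Phi$,
  there are $x,x'\in[m]^n$ such that
  \[
    \Diid(x)\le C,\qquad\Dexch(x')\le C,\qquad\Diid(x')\ge\Delta_n-C,
  \]
  whereas
  \begin{equation}\label{eq:twins}
    \left|\KP(u_i(x)\mid v_i(x))-\KP(u_i(x')\mid v_i(x'))\right|\le C,
    \qquad i=1,\ldots,r,
  \end{equation}
  and $\left|\Phi(x)-\Phi(x')\right|\le C$.
  In particular, $\err\Phi\ge\Delta_n/2-O(1)$ for such $m$ and $n$.
\end{theorem}

The computable function $r(n)$ may grow arbitrarily fast, and $C$ still does not depend on $n$.
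Thus $\Dexch+\Delta_n/2$ is optimal, to within $O(1)$, among all these formulas over large alphabets.
Rescaling $\Phi$ does not help either.
If $\Phi$ is small on all IID sequences,
it is also small on a sequence that is as far from IID as an exchangeable sequence can be.

The alphabets needed in the proof of Theorem~\ref{thm:main} are very large.
The next theorem covers moderate alphabets, at the price of a term $\log r$.

\begin{theorem}\label{thm:moderate}
  Let $\Phi$ be a formula with $r$ terms.
  Let $t\ge1$ and $b\ge2$ be integers with $tb\le n$ and $tb^{2b+2}<m$.
  Then there are $x,x'\in[m]^n$ such that
  \[
    \Diid(x)\le O(t\log b),\quad\Dexch(x')\le O(1),\quad\Diid(x')\ge tb\log\e-O(t\log b),
  \]
  whereas $\Phi(x')\le\Phi(x)+O(t+\log b+\log r)$.
  The constants do not depend on $t$ and $b$.
\end{theorem}

\begin{corollary}
  For every formula $\Phi$ there is $c>0$ such that, for all $m$ and $n$,
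  \[
    \err\Phi\ge c\min(m,n)-O(\log r+1).
  \]
  If $n\to\infty$, $m/n\to\infty$, and $\log r=o(n)$, then $\err\Phi\ge(1-o(1))\Delta_n/2$.
\end{corollary}

The following simple upper bounds show where these results stop.

\begin{theorem}\label{thm:upper}
  \begin{itemize}
  \item[(a)]
    There is a formula with one term and error $O(\min(m,n))$.
  \item[(b)]
    For each integer $A\ge1$ there is a formula with $(2A^3+1)^m$ terms
    and error at most $C_0m/A+O(1)$, where $C_0$ is an absolute constant.
  \item[(c)]
    $\Diid(x)=\min_{y\in[m]^{n^2-n}}\Dexch(xy)+O(1)$.
  \end{itemize}
\end{theorem}

So the best error attainable with $2^{o(\min(m,n))}$ terms is of order $\min(m,n)$.
For $m\le n$ and a bounded number of terms, accuracy $O(1)$ is attainable exactly when $m=O(1)$,
and accuracy $O(\log n)$ exactly when $m=O(\log n)$.
Part (b) shows that exponentially many terms do help when $m\le n$.
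Part (c) is a formula with $m^{n^2-n}$ terms,
so some restriction on the growth of $r$ with $m$ is necessary in Theorem~\ref{thm:main}.
It also shows that IID sequences can be defined without measures
if one may quantify over further observations.
By Theorem~\ref{thm:main}, this quantifier cannot be replaced by a computable list of candidates
whose length depends only on $n$.

\appendix
\section{Historical background}

Kolmogorov wanted to base applications of probability on finite sequences and their complexities,
without taking probability measures as given \cite{Kolmogorov:1968,Kolmogorov:1983}.
The first test case was Bernoulli trials.
The definition given by him and by Martin-L\"of \cite{Martin-Lof:1966}
conditions on the number of 1s and therefore describes exchangeability.
Vovk \cite{Vovk:1986} proved two things about it.
The Bernoulliness deficiency splits into the exchangeability deficiency
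and a deficiency of the number of 1s.
The latter is, in turn, the deficiency of this number in a cell of an explicit partition
(see also \cite{Vovk:1997}).
This completed Kolmogorov's programme for the Bernoulli model.

The first of these results extends to all alphabets \cite{VGS:1999,Vovk:2025a}.
It was also found that the gap between the two deficiencies can then be linear in $n$
\cite{VGS:1999,Vovk:2025b}.
The gap is of current interest because IID is the standard assumption of machine learning,
while conformal prediction uses only exchangeability \cite{Vovk:2025a}.
The second result is the one that removes measures from the definition.
In Section~7 of \cite{Vovk:2019}, Vovk leaves open whether it extends
to other models in Kolmogorov's programme, such as Markov chains.
We treat the corresponding question for the general IID model.

That complexities need not determine the structure of a tuple of strings
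has been known since the work on common information by G\'acs and K\"orner \cite{GK:1973}
and Muchnik \cite{Muchnik:1998}.
The closest result of this kind is Milovanov's (\cite{Milovanov:2015}, Section~3).
He considers explaining a pair of strings as two independent draws from one distribution.
He shows that the trade-off between the complexity and the quality of such explanations
is not determined by the complexities and the analogous trade-offs
of the two strings and their concatenation.
These results concern particular lists of quantities, and their accuracy is at best logarithmic.

\section{This note}

Theorem~\ref{thm:main} concerns every list whose length depends only on $n$, and its accuracy is $O(1)$.
Both lower bounds compare two sparse families of $n$-element sets of letters.
The first consists of all $n$-subsets of some randomly chosen $n^2$-sets,
so that its typical members are IID samples.
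The second consists of independently chosen $n$-sets, with the same density,
and every IID measure gives it a tiny probability.
A statistic fixed in advance sees the same counts in both families.
In a product version, this gives Theorem~\ref{thm:moderate}.

Counting controls $r$ complexities simultaneously only to within about $\log r$,
which is useless when $r$ is large.
For Theorem~\ref{thm:main} we watch the enumeration of short descriptions
and copy what happens in each family to the other.
The copy has to respect Kraft's inequality for every condition,
and it has to remain correct whatever descriptions appear later.
Lemma~\ref{lem:transfer} makes this possible.

Several tools are borrowed.
Treating the enumeration as an opponent is Muchnik's game technique \cite{MMSV:2010},
and the back-and-forth copying resembles an Ehrenfeucht--Fra\"{\i}ss\'e game.
The minimax proof of Lemma~\ref{lem:transfer} is modelled on proofs of the dense model theorem
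\cite{RTTV:2008,Gowers:2010}.
We use Erd\H{o}s's deletion method \cite{Erdos:1959},
Lagrangians of hypergraphs (see \cite{FR:1984}),
and a planted model of the kind familiar from random constraint satisfaction \cite{AC:2008}.
Parts (a) and (b) of Theorem~\ref{thm:upper} adapt the variance-stabilizing grid of \cite{Vovk:1986,Vovk:1997}.
Part (c) is an algorithmic form of the sampling argument of Diaconis and Freedman \cite{DF:1980}.

All results are stated for prefix complexity.
We do not determine how fast $r$ must grow with $m$ before a formula can improve on \eqref{eq:gap}.

\section{Proofs}

We write $(N)_b=N(N-1)\cdots(N-b+1)$. If $N=b^2$, then
\begin{equation}\label{eq:birthday}
  (N)_b/N^b\ge1-\binom b2\Big/N\ge1/2.
\end{equation}
The \emph{Lagrangian} of a family $H$ of $b$-element sets of letters is
\[
  \lambda(H)=\max_p\sum_{B\in H}\prod_{a\in B}p_a,
\]
where $p$ ranges over probability vectors. Clearly $\lambda(H)\le|H|\,b^{-b}$.

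\begin{lemma}\label{lem:lagrangian}
  \textup{(a)} $\lambda(H)\le2\max_{|U|\le b^2}\lambda(\{B\in H:B\subseteq U\})$.

  \textup{(b)} If, for every $s\ge1$, any $s$ members of $H$ cover at least $b+s-1$ letters,
  then $\lambda(H)\le b^{-b}$.
\end{lemma}

\begin{proof}
  (a) Let $\hat p$ be the empirical distribution of $b^2$ independent draws from $p$.
  It is supported by at most $b^2$ letters, and
  $\E\prod_{a\in B}\hat p_a\ge\frac12\prod_{a\in B}p_a$ by \eqref{eq:birthday}.

  (b) Fix $p$ and assume $H\ne\emptyset$.
  Among the $(b-1)$-subsets of members of $H$,
  choose $U\subset B_0\in H$ with the largest product $\Pi=\prod_{a\in U}p_a$.
  Any $s$ members other than $B_0$ cover at least $s$ letters outside $B_0$.
  By Hall's marriage theorem, the members $B\ne B_0$ have distinct representatives $a(B)\in B\setminus B_0$.
  Let $a(B_0)$ be the letter in $B_0\setminus U$. Then
  \[
    \sum_{B\in H}\prod_{a\in B}p_a\le\Pi\sum_{B\in H}p_{a(B)}\le\Pi\Bigl(1-\sum_{a\in U}p_a\Bigr)\le b^{-b},
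  \]
  by the inequality between the arithmetic and geometric means.
\end{proof}

\subsection*{Proof of Theorem~\protect\ref{thm:main}}

Fix $n$ and let $m\to\infty$.
The symbols $O_n$ and $o$ refer to this limit and may depend on $n$.
The symbol $O(1)$ still denotes a bound independent of $m$ and $n$.
Everything below is constructed by one algorithm with input $(m,n)$;
if $m$ is too small for some required object to exist, the algorithm does nothing further.
Put
\[
  N=n^2,\quad Q=\binom Nn,\quad R=r\,n!,\quad
  g=\bigl\lceil\sqrt{\log m}\,\bigr\rceil,\quad w=\bigl\lfloor(\log\log m)^{1/3}\bigr\rfloor.
\]
Thus $w\to\infty$ and $2^{O_n(w^2)}=g^{o(1)}$.

\paragraph{Objects and types.}
Let $\BBB$ be the family of all $n$-subsets of $[m]$, which we call \emph{bags}.
For a permutation $\sigma$ of $[n]$, let $B^\sigma$ be the sequence obtained
by applying $\sigma$ to the increasing enumeration of $B$.
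The \emph{queries} of $B$ are the $R$ pairs $(u_i(B^\sigma),v_i(B^\sigma))$.
We number them $q_1(B),\ldots,q_R(B)$, in the same way for all bags.
Their second components $v_1(B),\ldots,v_R(B)$ are the \emph{conditions} of $B$.
For a query $q=(u,v)$ we write $\KP(q)=\KP(u\mid v)$.
Queries and conditions are two disjoint kinds of \emph{objects}.
The \emph{degree} $\deg z$ of an object $z$ is the number of bags having $z$ among their objects.

We first choose a density $\rho$.
Consider the numbers $\rho=g^{12s}/m$, where $s\ge0$ is an integer with $g^{12s}\le m^{1/(2Q)}$.
The corresponding intervals $[g^{-6}/\rho,\,g^6/\rho)$ are disjoint,
and there are at least $\log m/(24Q\log g)$ of them.
Call a bag \emph{exceptional} for $\rho$ if one of its objects has its degree in this interval.
A bag is exceptional for at most $2R$ values of $\rho$.
We fix the first $\rho$ with the fewest exceptional bags; their fraction is $O_n(g^{-2}\log g)$.
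Put $M=\rho|\BBB|$, so that $M\ge(m-1)/2$.

An object $z$ is \emph{heavy} if $\deg z\ge g^6/\rho$, and \emph{light} otherwise.
There are at most $2RMg^{-6}$ heavy objects.
The condition of a heavy query is heavy.
Let $Z(z)=1$ for light $z$, and for heavy $z$ let $Z(z)$ be the power of $2$ in $[3\rho\deg z,\,6\rho\deg z)$.
The \emph{predicted complexity} of a query $q=(u,v)$ is the integer
\[
  \pi(q)=\log\bigl(Z(v)/Z(q)\bigr).
\]
The \emph{type} of a bag $B$ consists of the following data:
\begin{itemize}
\item which of its queries coincide, and which of its conditions coincide;
\item the values of $Z$ on its $2R$ objects, which also show which of them are heavy;
\item for every $\sigma$ and every $a\in\{-w,\ldots,w\}^r$,
  an integer, computed in a fixed way, that is within $1$ of $F(B^\sigma;\pi^\sigma+a)$,
  where $\pi^\sigma$ is the vector of predicted complexities of the $r$ queries of $B^\sigma$.
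\end{itemize}
The number of types is $(\log m)^{O_n(w^r)}=m^{o(1)}$.

\paragraph{Two families of bags.}
A \emph{$k$-marking} is a map $\tau$ from the heavy objects to $[k]$.
We write $\tau(B)$ for the list of marks of the $2R$ objects of $B$, with $0$ for light objects.
Let $H_1,H_2\subseteq\BBB$ be disjoint and of the same size $h$.
A colouring $c$ of $H=H_1\cup H_2$ is \emph{$(k,\epsilon)$-balanced} if, for every $k$-marking $\tau$,
the distributions of $(c(B),\tau(B))$ for $B$ uniform in $H_1$ and for $B$ uniform in $H_2$
are within total variation distance $\epsilon$.
Equivalently, for every $\tau$ some bijection between $H_1$ and $H_2$
preserves $(c,\tau)$ on all but at most $\epsilon h$ bags.

\begin{lemma}\label{lem:families}
  For large $m$ there are disjoint $H_1,H_2\subseteq\BBB$ of the same size $h\ge M/2$ such that:
  \begin{itemize}
  \item[(a)] there is a family $\SSS$ of at most $2h/Q$ sets of $N$ letters
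    such that every bag in $H_1$ is contained in a member of $\SSS$;
  \item[(b)] for $1\le s\le Q$, any $s$ bags in $H_2$ cover at least $n+s-1$ letters;
  \item[(c)] every object $z$ belongs to at most $Z(z)$ bags in $H$;
  \item[(d)] the colouring of $H$ by types is $(2^g,1/g)$-balanced.
  \end{itemize}
\end{lemma}

\begin{proof}
  Include each $N$-subset of $[m]$ in $\SSS$ independently with probability $\rho/\binom{m-n}{N-n}$.
  The first list consists of all $n$-subsets of members of $\SSS$, with multiplicities.
  The second list includes each bag independently with probability $\rho$.
  For any $\TTT\subseteq\BBB$, the number of entries of either list lying in $\TTT$
  is a sum of independent variables with values in $[0,Q]$, and its mean is $\rho|\TTT|$.
  By Bernstein's inequality, for $\nu\ge\rho|\TTT|$ and $0<\theta\le1$,
  it deviates from its mean by more than $\theta\nu$ with probability at most $2\exp(-\theta^2\nu/(3Q))$.

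  We apply this twice.
  First let $\TTT$ consist of the bags having a given heavy object $z$,
  with $\theta=1/2$ and $\nu=\rho\deg z\ge(\log m)^3$.
  There are at most $2Rm^n$ objects.
  So, with probability $1-o(1)$, each heavy $z$ belongs to at most $Z(z)$ entries of the two lists together.
  Next let $\TTT$ be any set of bags defined by a property of the type and of $\tau(B)$,
  for some $2^g$-marking $\tau$; take $\theta=g^{-2}$ and $\nu=M$.
  The logarithm of the number of these sets is at most $2RMg^{-5}+m^{o(1)}=o(Mg^{-4})$.
  So, with probability $1-o(1)$, each list has $\rho|\TTT|\pm Mg^{-2}$ entries in each such $\TTT$,
  including $\TTT=\BBB$.

  Now delete every entry that is exceptional, is equal to another entry of the two lists,
  or shares a light object with another entry.
  For bags $B,B'$, the expected number of pairs of distinct entries with values $B,B'$
  is at most $4\rho^2+\rho N/m\le(N+4)\rho^2$;
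  the term $\rho N/m$ accounts for $B\ne B'$ coming from the same member of $\SSS$.
  A bag that is not exceptional shares light objects with at most $2Rg^{-6}/\rho$ bags.
  The expected number of deleted entries is therefore at most
  \[
    O_n(Mg^{-2}\log g)+|\BBB|\,(1+2Rg^{-6}/\rho)(N+4)\rho^2=O_n(Mg^{-2}\log g).
  \]
  From the second list also delete the members of every family of $s$ bags, $2\le s\le Q$,
  that covers at most $n+s-2$ letters.
  The expected number of such families is
  \[
    O_n(m^{n+s-2}\rho^s)=O_n\bigl(M(m\rho)^{s-1}/m\bigr)=O_n(Mm^{-1/2}).
  \]
  By Markov's inequality, with probability $1-o(1)$ at most $Mg^{-3/2}$ entries are deleted in all.
  Delete $O(Mg^{-3/2})$ more to make the two lists equally long, and call the results $H_1$ and $H_2$.
  Then $h=(1+o(1))M$ and $Q|\SSS|=(1+o(1))M$, and (a)--(c) hold.
  The distance in (d) is $O(g^{-3/2})$.
\end{proof}

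These properties are decidable, and we fix the first pair $(H_1,H_2)$ having them.
By (b) and Lemma~\ref{lem:lagrangian}, $\lambda(H_2)\le2n^{-n}$.
So the function equal to $n^n/(2\,n!)$ on the orderings of bags in $H_2$, and to $0$ elsewhere, is an IID test.
Hence
\begin{equation}\label{eq:H2}
  \Diid(B^\sigma)\ge\Delta_n-O(1)\qquad\text{for all $B\in H_2$ and all $\sigma$}.
\end{equation}

\paragraph{Transfer of colourings.}
Put $\AAA=\{-w,\ldots,w\}^R$, $\eta=4^{-w}$, and $\ell=(|\AAA|/\eta)^2=2^{O_n(w)}$.

\begin{lemma}\label{lem:transfer}
  Let $m$ be large and $k^\ell\le2^g$.
  Let $c$ be a $(k^\ell,\epsilon)$-balanced colouring of $H$ with at most $m^{1/4}$ colours.
  Then every map $\alpha:H_1\to\AAA$ has an extension to $H$
  for which the colouring $(c,\alpha)$ is $(k,\epsilon+2\eta)$-balanced.
  The same holds for maps defined on $H_2$.
\end{lemma}

\begin{proof}
  A \emph{distinguisher} is a function $T:H\times\AAA\to\{0,1\}$
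  such that $T(B,a)$ depends only on $(c(B),a,\tau(B))$, for some $k$-marking $\tau$.
  The \emph{advantage} of a function $T$ against an extension $\alpha$ is
  \[
    \frac1h\sum_{B\in H_1}T(B,\alpha(B))-\frac1h\sum_{B\in H_2}T(B,\alpha(B)).
  \]
  We need an extension against which all distinguishers have advantage at most $\epsilon+2\eta$.

  Consider a probability distribution on distinguishers, with mean $\bar T$.
  Let $\hat T$ be the average of $\ell$ independent samples from it.
  At every point, $\E|\hat T-\bar T|\le1/(2\sqrt\ell)$.
  So we can fix the samples in such a way that
  \[
    \frac1h\sum_{B\in H}\sum_{a\in\AAA}\bigl|\hat T(B,a)-\bar T(B,a)\bigr|\le\frac{|\AAA|}{\sqrt\ell}=\eta.
  \]
  The $\ell$ sampled markings together form a $k^\ell$-marking $\hat\tau$.
  Take a bijection between $H_1$ and $H_2$ preserving $(c,\hat\tau)$ on all but at most $\epsilon h$ bags,
  and carry $\alpha$ to $H_2$ along it.
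  Against this extension $\hat T$ has advantage at most $\epsilon$,
  and so $\bar T$ has advantage at most $\epsilon+\eta$.

  By the minimax theorem, there is a random extension
  against which every distinguisher has expected advantage at most $\epsilon+\eta$.
  The expected advantage depends only on the marginal distributions of the values $\alpha(B)$, $B\in H_2$,
  so we may make these values independent.
  By Hoeffding's inequality, a given advantage then exceeds $\epsilon+2\eta$
  with probability at most $\exp(-2\eta^2h)$.
  The logarithm of the number of distinguishers is at most $2RMg^{-5}+m^{1/4+o(1)}=o(\eta^2h)$.
  The union bound completes the proof.
\end{proof}

\paragraph{Rough values of the complexities.}
Let $v$ be a condition occurring in $H$.
By Lemma~\ref{lem:families}(c), at most $RZ(v)$ light queries with condition $v$ occur in $H$.
The values of $Z$ on the heavy queries with condition $v$, if there are any,
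add up to at most $6\rho R\deg v\le2RZ(v)$.
Thus $\sum_q2^{-\pi(q)}\le3R$, the sum being over the queries with condition $v$ occurring in $H$.
By the coding theorem, for large $m$ and every query $q$ occurring in $H$,
\begin{equation}\label{eq:above}
  \KP(q)\le\pi(q)+\log(3R)+O(1)\le\pi(q)+w.
\end{equation}
Call $B\in H$ \emph{compressible} if it has a query $q$ with $\KP(q)<\pi(q)-w$.
By Lemma~\ref{lem:families}(c) and Kraft's inequality, the number of compressible bags is at most
\begin{equation}\label{eq:below}
  \sum_qZ(q)\,2^{\pi(q)-w-\KP(q)}\le2^{-w}\sum_vZ(v)\le2^{-w}(2Rh+6RM)=o(h),
\end{equation}
where $q$ and $v$ range over the queries and conditions occurring in $H$.

\paragraph{Copying.}
Let $\KP^s$, $s=1,2,\ldots$, be a computable nonincreasing approximation to $\KP$.
Wait until $\KP^s(q)\le\pi(q)+w$ for all queries occurring in $H$; this happens by \eqref{eq:above}.
From then on the \emph{state} of $B\in H$ at time $s$ is the vector in $\AAA$ with components
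\[
  \max\bigl(\KP^s(q_j(B))-\pi(q_j(B)),\,-w\bigr),\qquad j=1,\ldots,R.
\]
We act in \emph{rounds}.
The first round takes place at once.
A new round takes place whenever more than $h/100$ bags have changed their state since the last round.
Each bag changes its state at most $2wR$ times, so there are at most $J=400wR+1$ rounds.

We maintain a colouring of $H$, which is initially the colouring by types.
A round consists of two steps, $\iota=1,2$.
In step $\iota$ we take the map that assigns to each bag in $H_\iota$ its current state,
extend it to $H$ by Lemma~\ref{lem:transfer}, and append its values to the colours.
The extension is found by exhaustive search.
In the $i$th step overall we use $k=(2w+1)^{\ell^{2J-i}}$.
The lemma applies throughout, by Lemma~\ref{lem:families}(d), because
$\ell^{2J}\log(2w+1)=2^{O_n(w^2)}\le g$
and the number of colours is at most $m^{o(1)}|\AAA|^{2J}=m^{o(1)}$.
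After the last round the colouring is $(2w+1,\epsilon)$-balanced, where
\begin{equation}\label{eq:epsilon}
  \epsilon=1/g+4J\eta=o(2^{-w}).
\end{equation}

For $B\in H$, let $\alpha^\iota(B)\in\AAA$ be the componentwise minimum of the vectors
appended to its colour in step $\iota$ of the rounds so far.
This is a function of the colour.
If $B\in H_\iota$, it is the state of $B$ in the latest round.
Let $I(B)$ be the set of those $j$ for which $q_j(B)$ is light and differs from $q_1(B),\ldots,q_{j-1}(B)$.
This set is determined by the type.
By Lemma~\ref{lem:families}(c), the queries $q_j(B)$ with $B\in H$ and $j\in I(B)$ are all different.
For $j\in I(B)$, $H'\subseteq H$, and a condition $v$, define
\[
  \omega^\iota_j(B)=2^{-\pi(q_j(B))-\alpha^\iota_j(B)}=\frac{2^{-\alpha^\iota_j(B)}}{Z(v_j(B))},
  \qquad
  \Lambda^\iota(v,H')=\sum_{B\in H'}\ \sum_{\substack{j\in I(B)\\v_j(B)=v}}\omega^\iota_j(B).
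\]
These numbers do not decrease from round to round.
For $B\in H_\iota$ we have $\omega^\iota_j(B)\le2^{-\KP(q_j(B))}$, and so Kraft's inequality gives
\begin{equation}\label{eq:own}
  \Lambda^\iota(v,H_\iota)\le1.
\end{equation}

We enumerate two functions $\mu^1,\mu^2$ on queries, starting from zero.
After each round, for each $\iota$ and each $v$ with $\Lambda^\iota(v,H_{3-\iota})\le2$,
we raise $\mu^\iota(q_j(B))$ to $\omega^\iota_j(B)/2$
for all $B\in H_{3-\iota}$ and $j\in I(B)$ with $v_j(B)=v$.
Both functions are lower semicomputable, uniformly in $m$ and $n$,
and their sums over the queries with a given condition never exceed $1$.
Hence
\begin{equation}\label{eq:coding}
  \KP(q)\le-\log\mu^\iota(q)+O(1),\qquad\iota=1,2,
\end{equation}
with a constant that does not depend on $m$, $n$, or $r(n)$.

From now on all quantities have their values after the last round.
Call a condition $v$ \emph{$\iota$-overloaded} if $\Lambda^\iota(v,H_{3-\iota})>2$.
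We claim that only $o(h)$ bags in $H_{3-\iota}$ have an $\iota$-overloaded condition.

A light condition belongs to at most one bag in $H$.
The property that $\Lambda^\iota(v,\{B\})>2$ for some light condition $v$ of $B$
depends only on the colour of $B$.
By \eqref{eq:own}, no bag in $H_\iota$ has it.
So at most $\epsilon h$ bags in $H_{3-\iota}$ have it.

Let $V$ be the set of heavy $\iota$-overloaded conditions,
and let $\tau$ be the $2$-marking that indicates $V$.
The function
\[
  \phi(B)=\sum_{j\in I(B):\ v_j(B)\in V}2^{-\alpha^\iota_j(B)}
\]
depends only on the colour and $\tau(B)$, and takes values in $[0,R2^w]$.
Its sum over any $H'\subseteq H$ equals $\sum_{v\in V}Z(v)\Lambda^\iota(v,H')$.
By \eqref{eq:own}, the balance of the colouring, and \eqref{eq:epsilon},
\[
  \sum_{v\in V}Z(v)\le\sum_{B\in H_{3-\iota}}\phi(B)-\sum_{B\in H_\iota}\phi(B)\le\epsilon hR2^w=o(h).
\]
By Lemma~\ref{lem:families}(c), the left-hand side bounds the number of bags in $H$ with a condition in $V$.
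This proves the claim.

\paragraph{Choice of the two sequences.}
Mark each heavy query $q$ with $\KP(q)-\pi(q)$, truncated to $\{-w,\ldots,w\}$,
and give all heavy conditions the same mark.
After renaming the marks, this is a $(2w+1)$-marking; it does not have to be computable.
We can therefore match all but at most $\epsilon h$ bags $B\in H_1$
with distinct bags $B'\in H_2$ having the same colour and the same marks.
Discard a pair if one of its bags is compressible or changes its state after the last round,
or if $B$ has a $2$-overloaded condition, or if $B'$ has a $1$-overloaded condition.
By \eqref{eq:below}, the rule for starting rounds, and the claim, at least $0.9h$ pairs remain.

Let $(B,B')$ be a remaining pair.
The two bags have the same type, and so the same predicted complexities.
If $q_j(B)$ is heavy, then $\KP(q_j(B))=\KP(q_j(B'))$,
since the marks agree and the truncation has no effect on them.
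If $j\in I(B)=I(B')$, then \eqref{eq:coding} and $\alpha^1(B')=\alpha^1(B)$ give
\[
  \KP(q_j(B'))\le\pi(q_j(B))+\alpha^1_j(B)+O(1)=\KP(q_j(B))+O(1).
\]
The opposite inequality follows in the same way from $\mu^2$.
The other light queries repeat these, in the same pattern in both bags.
So \eqref{eq:twins} holds for $x=B^\sigma$ and $x'=(B')^\sigma$, for every $\sigma$.
The complexities of the queries of $x$ are within $w$ of their predicted values.
By the last component of the type, $F(x;\cdot)$ and $F(x';\cdot)$ differ by at most $2$ at this argument.
Condition (3) now gives $|\Phi(x)-\Phi(x')|=O(1)$.

Finally, choose the remaining pair and $\sigma$ uniformly at random.
Each possible value of $x$ has probability at most $1/(0.9h\,n!)$.
Compare this with choosing $S\in\SSS$ uniformly and drawing $n$ letters independently and uniformly from $S$.
This mixture of IID measures gives each possible value of $x$ a probability of at least
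\[
  \frac1{|\SSS|N^n}\ge\frac Q{2hN^n}\ge\frac1{4h\,n!},
\]
by \eqref{eq:birthday}.
Hence $\E2^{\Diid(x)}\le5$.
The distribution of $x'$ is exchangeable, so $\E2^{\Dexch(x')}\le1$.
For some choice, both $\Diid(x)$ and $\Dexch(x')$ are at most $\log6$.
Together with \eqref{eq:H2}, this proves the theorem.
\qed

\subsection*{Proof of Theorem~\protect\ref{thm:moderate}}

Now put $N=b^2$, $\rho=b^{-2b}$, $V=N/\rho=b^{2b+2}$, and $d=tb$.
Split the first $tV$ letters into $t$ \emph{groups} of $V$ letters, and call the letter $m$ the \emph{blank}.
Let $\XXX$ consist of the sequences containing $b$ distinct letters from each group and $n-d$ blanks.
Let $B_j(x)$ be the set of letters of $x$ in the $j$th group.

We define independent random functions $f_1,\ldots,f_t$,
where $f_j$ assigns nonnegative integers to the $b$-subsets of the $j$th group.
In \emph{model 1}, each $N$-subset of the group is chosen independently with probability $\rho/\binom{V-b}{N-b}$,
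and $f_j(B)$ is the number of chosen sets containing $B$.
In \emph{model 2}, the values $f_j(B)\in\{0,1\}$ are independent with mean $\rho$.
In both models $\E f_j(B)=\rho$.
Write $f(x)=\prod_jf_j(B_j(x))$ for $x\in\XXX$, and $f(x)=0$ otherwise.

The \emph{planted distribution} gives a pair $(f,x)$ the probability $\Pr(f)f(x)/(\rho^t|\XXX|)$.
Under it, $x$ is uniform in $\XXX$, and the $f_j$ are independent given $x$.
Given $f$, the sequence $x$ has the exchangeable distribution $\mu_f$ proportional to $f$.
For a function $s$ on $\XXX$ put
\[
  Z^f_s(x)=\sum_{y:\,s(y)=s(x)}f(y),\qquad
  Z_s(x)=\sum_{y:\,s(y)=s(x)}\ \prod_{j=1}^t\bigl(\mathbf{1}\{B_j(y)=B_j(x)\}+\rho\bigr),
\]
where $y$ ranges over $\XXX$.
The second quantity does not depend on the model.

\begin{lemma}\label{lem:planted}
  Under the planted distribution of either model,
  both $Z^f_s(x)/Z_s(x)$ and $Z_s(x)/Z^f_s(x)$ have mean at most $2^t$.
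\end{lemma}

\begin{proof}
  If $B'\ne B$, the fraction of the $N$-sets containing $B$ that also contain $B'$ is at most $N/V=\rho$.
  So in both models $\E(f_j(B')\mid x)\le\mathbf{1}\{B'=B_j(x)\}+2\rho$.
  Multiplying over $j$ and summing over $y$ gives the first bound.

  For $I\subseteq[t]$, partition $\XXX$ according to the values of $s$ and of the $B_j$ with $j\notin I$.
  Let $C_I(x)$ be the cell containing $x$.
  Expanding the product gives $Z_s(x)=\sum_I\rho^{|I|}|C_I(x)|$.
  Put $f_I(y)=\prod_{j\in I}f_j(B_j(y))$ and $f_I(C)=\sum_{y\in C}f_I(y)$.
  Since $f(x)\ge1$ almost surely, $Z^f_s(x)\ge f_I(C_I(x))$.
  Writing $\E_0$ for the mean over $f$ without planting, we have
  \[
    \E\frac{\rho^{|I|}|C_I(x)|}{f_I(C_I(x))}
    =\E_0\sum_{C:\,f_I(C)>0}\ \sum_{x\in C}\frac{f_I(x)}{|\XXX|}\,\frac{|C|}{f_I(C)}\le1,
  \]
  where $C$ ranges over the cells.
  Summing over $I$ gives the second bound.
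\end{proof}

Let $\pi_i(x)=\lfloor\log(Z_{v_i}(x)/Z_{(u_i,v_i)}(x))\rfloor$.
Let $G(x)$ be a computable integer within $1$ of $F(x;\pi_1(x),\ldots,\pi_r(x))$,
and let $G_0$ be the least median of $G$ on $\XXX$.
Call $x$ \emph{regular} for $f$ if both ratios in Lemma~\ref{lem:planted} are at most $40r2^t$
for each of the $2r$ functions $s=v_i$ and $s=(u_i,v_i)$.
In either model, the planted probability of regularity is at least $0.9$.

In model 2, let $e_j$ be the largest number of sets $B$ with $f_j(B)=1$ inside one $N$-set.
Without planting, the number $Y$ of such sets inside a given $N$-set is binomial with mean at most $1$,
and so $\E_02^Y\le\e$.
By Jensen's inequality, $\E_0e_j\le\log(\e V^N)$.
Planting adds at most one set, so $\E(e_j\mid x)\le e_0$, where $e_0=\lceil N\log V\rceil+3=b^{O(1)}$.
Thus, with planted probability at least $0.9$,
\begin{equation}\label{eq:sparse}
  e_1\cdots e_t\le10\,e_0^t.
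\end{equation}

By averaging, there is an outcome $f$ of model 1
for which the regular $x$ with $G(x)\ge G_0$ have $\mu_f$-probability at least $0.4$.
Likewise, there is an outcome $f'$ of model 2, satisfying \eqref{eq:sparse},
for which the regular $x$ with $G(x)\le G_0$ have $\mu_{f'}$-probability at least $0.3$.
Take the first such $f$ and $f'$; they are computable from $m$, $n$, $t$, and $b$.

Under $\mu_f$, the conditional probability of $u_i(x)$ given $v_i(x)$ is
$p_i(x)=Z^f_{(u_i,v_i)}(x)/Z^f_{v_i}(x)$.
By the coding theorem,
\[
  \KP(u_i(x)\mid v_i(x))\le-\log p_i(x)+O(\log(rtb)).
\]
By Kraft's inequality, $2^{-\KP(u_i(x)\mid v_i(x))}/p_i(x)$ has $\mu_f$-mean at most $1$.
So, with probability at least $0.9$, all $r$ complexities are at least $-\log p_i(x)-\log(10r)$.
If this happens and $x$ is regular, condition (3) gives
\begin{equation}\label{eq:predicted}
  \Phi(x)=G(x)+O(t+\log b+\log r).
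\end{equation}
The same holds for $\mu_{f'}$.

It remains to estimate the deficiencies.
Put $\gamma_k=k!\,\e^k/k^k$ and $\gamma_0=1$.
This sequence is increasing, and $\gamma_k\le\e\sqrt k$ for $k\ge1$.
Put
\[
  \theta=\frac{(n)_d}{n^d}\Bigl(1-\frac dn\Bigr)^{n-d}=\e^{-d}\frac{\gamma_n}{\gamma_{n-d}},
\]
with $0^0=1$.
Then $\e^{-d}\le\theta\le\gamma_d\e^{-d}$; the second inequality holds because $\theta d^d/d!$ is a binomial probability.

The distribution $\mu_f$ is a mixture of uniform distributions on sets of the form
$\{x\in\XXX:B_j(x)\subseteq S_j\text{ for all }j\}$, where $|S_j|=N$.
Let $P$ give mass $1-d/n$ to the blank and mass $b/(nN)$ to each letter in $S_1\cup\cdots\cup S_t$.
Then $P^n$ is constant on this set, and by \eqref{eq:birthday} it gives the set probability
\[
  \theta\left(\binom Nb\frac{b^b}{N^b}\right)^t\ge(2\gamma_b)^{-t}.
\]
So the $\mu_f$-mean of $2^{\Diid}$ is at most $(2\gamma_b)^t$,
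and $\Diid(x)\le O(t\log b)$ with probability at least $0.9$.
We can thus choose $x$ satisfying this bound, \eqref{eq:predicted}, and $G(x)\ge G_0$.

By Lemma~\ref{lem:lagrangian}(a), the family $\{B:f'_j(B)=1\}$ has Lagrangian at most $2e_jb^{-b}$.
If an arbitrary $P$ gives mass $P_0$ to the blank and mass $P_j$ to the $j$th group,
the $P^n$-mean of $f'$ is at most
\[
  (n)_d\,P_0^{n-d}\prod_{j=1}^t\bigl(2e_jb^{-b}P_j^b\bigr)
  \le\theta\prod_{j=1}^t(2e_j)\le10\,\gamma_d\e^{-d}(2e_0)^t.
\]
Here we used that $P_0^{n-d}\prod_jP_j^b$ is largest at $P_0=1-d/n$, $P_j=b/n$.
Dividing $f'$ by this bound and mixing over $t$ and $b$ with weights $(2tb)^{-2}$ gives an IID test.
Hence $\Diid\ge d\log\e-O(t\log b)$ on the support of $\mu_{f'}$.
Since $\mu_{f'}$ is exchangeable, $\Dexch\le\log10$ with $\mu_{f'}$-probability at least $0.9$.
We can thus choose $x'$ satisfying these two bounds, \eqref{eq:predicted}, and $G(x')\le G_0$.
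Then $\Phi(x')\le\Phi(x)+O(t+\log b+\log r)$.
\qed

\begin{proof}[Proof of the corollary]
  Theorem~\ref{thm:moderate} gives $2\err\Phi\ge tb\log\e-C(t\log b+\log r)$ for some constant $C$.
  For the first statement, fix $b$ with $b\log\e-C\log b\ge1$ and take the largest admissible $t$;
  if there is none, $\min(m,n)$ is bounded.
  For the second, let $b\to\infty$ so slowly that $b=o(n)$ and $b^{2b+2}<m/n$, and take $t=\lfloor n/b\rfloor$.
\end{proof}

\subsection*{Proof of Theorem~\protect\ref{thm:upper}}

We start with (b).
For $z\in[0,\infty)^m$ and a sequence $x$ with counts $k_1,\ldots,k_m$, put
\[
  P_z(x)=\e^{n-\sum_iz_i^2}\prod_i(z_i^2/n)^{k_i}=\prod_i(k_i/n)^{k_i}\e^{-\psi_{k_i}(z_i)},
\]
where $\psi_k(z)=z^2-k-k\ln(z^2/k)$ and $\psi_0(z)=z^2$.
Each $P_z$ is an IID measure multiplied by a number not exceeding $1$.
By the coding theorem, for rational $z$ with positive components,
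\[
  D_z(x):=-\log P_z(x)-\KP(x\mid z)\ge\Diid(x)-O(1).
\]
Call the positive multiples of $A^{-2}$ \emph{grid points}.
Let $\Phi(x)$ be the minimum of $D_z(x)$ over the vectors $z$ of grid points with $|z_i-\sqrt{k_i}|\le A$ for all $i$.
There are at most $(2A^3+1)^m$ such vectors, and $\Phi\ge\Diid-O(1)$.

Any IID measure is $P_y$ for some $y$.
If $|y_i-\sqrt{k_i}|<A-1$, let $z_i(k_i)$ be the least grid point exceeding $y_i$.
Otherwise let it be the least grid point exceeding $\sqrt{k_i}$.
The vector $z(k)$ is among those defining $\Phi(x)$.
From $\psi'_k(z)=2(z-\sqrt k)(1+\sqrt k/z)$ we get
\[
  \psi_k(z)\ge(z-\sqrt k)^2,\qquad\psi'_k(z)\le4\max(z-\sqrt k,0).
\]
So $\psi_{k_i}(z_i(k_i))-\psi_{k_i}(y_i)$ is at most $4/A$ in the first case
and at most $2-(y_i-\sqrt{k_i})^2$ in the second.
The first case produces one grid point.
In the second, the $k_i$ with $l\le|y_i-\sqrt{k_i}|<l+1$ produce at most $2(A^2+1)$ grid points.
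By Kraft's inequality, the $P_y$-mean of $2^\Phi$ is at most
\[
  \sum_z\max_{x:\,z(k)=z}\frac{P_y(x)}{P_z(x)}
  \le\Bigl(\e^{4/A}+2(A^2+1)\sum_{l\ge A-1}\e^{2-l^2}\Bigr)^m\le2^{C_0m/A}
\]
for an absolute integer constant $C_0$.
Since $2^\Phi$ is lower semicomputable, $\Phi\le\Diid+C_0m/A+O(1)$.
This proves (b).

For $A=1$ the first case does not occur, and $z(k)$ does not depend on $y$.
The same argument shows that the one-term formula $D_{z(k)}(x)$ has error $O(m)$.
Using it for $m\le n$, and $\Dexch$ for $m>n$, we obtain (a).

As for (c), the function $\min_y2^{\Dexch(xy)}$ is lower semicomputable.
Its $P^n$-mean is at most the $P^{n^2}$-mean of $2^{\Dexch}$, and so it is an IID test.
Conversely, by \eqref{eq:birthday}, drawing $n$ of $n^2$ letters without replacement
gives each outcome at most twice the probability that drawing with replacement does.
So $2^{\Diid(x)-1}$, as a function of $xy$, has mean at most $1$ under every exchangeable measure.
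Therefore $\Diid(x)\le\Dexch(xy)+O(1)$ for all $y$.
\qed

\end{document}
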